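# Hausdorff Dimension of the Set on which Approximate and Exact Least Squares Estimators of a Two-Dimensional Chirp Signal are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover, Kundu and Mitra state that the approximate least squares estimator (ALSE) of a 2-D chirp is asymptotically equivalent to the least squares estimator (LSE). We determine how far this can hold. We consider one component and linear stationary errors with finite variance. We exclude countably many values of the four non-linear parameters, identify aliased estimates, and bound the amplitudes of the LSE. For $M\times N$ images with $\min\{M,N\}\to\infty$, equivalence forces one frequency rate to be a rational multiple of $\pi$, and it holds on a set of non-linear parameters of Hausdorff dimension exactly 3. On square images two irrational rates can compensate for each other, and the dimension is exactly 7/2. More precisely, the normalised difference of the estimators is $O_P(N^{-\tau})$ on a set of dimension
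$$3+\frac12\Big(\frac{1-2\sqrt\tau}{1-\sqrt\tau}\Big)^2\qquad (0<\tau\le 1/4).$$
The dimension is 3 for $1/4\le\tau\le1/2$ and 2 for $1/2<\tau\le1$. We also characterise the frequency rates that occur and give an explicit example.

## 1 Introduction

The one-component 2-D chirp model is
$$Y(m,n)=A^0\cos\phi_{\vartheta^0}(m,n)+B^0\sin\phi_{\vartheta^0}(m,n)+X(m,n),\qquad 1\le m\le M,\ 1\le n\le N,\tag{1}$$
where $\vartheta=(\alpha,\beta,\gamma,\delta)$ and $\phi_\vartheta(m,n)=\alpha m+\beta m^2+\gamma n+\delta n^2$. We call $\alpha,\gamma$ the *frequencies* and $\beta,\delta$ the *frequency rates*. The field $X$ is stationary noise.

Grover, Kundu and Mitra [9] estimate $\vartheta^0$ by maximising
$$I(\vartheta)=\frac2{MN}\Big|\sum_{m,n}Y(m,n)e^{-i\phi_\vartheta(m,n)}\Big|^2.$$
Their Theorem 2 states that the resulting ALSE has the same limit law as the LSE. A 1-D version appears in [10]. The argument needs a product of two quadratic Weyl sums to be $o(\sqrt{MN})$. Lemma 2 of [9] asserts that such a sum of length $n$ is $o(\sqrt n)$ outside a countable set of parameters. This conflicts with classical results of Hardy and Littlewood [11], and Lemma 3(a) below refutes it for every rate that is an irrational multiple of $\pi$. The distribution of these sums is studied by Marklof [13].

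We ask how much of the theorem survives. The answer depends on the shape of the image. Each Weyl sum can be small over long ranges of lengths, but it returns to square-root size near every continued fraction denominator of its rate. If $M$ and $N$ are free, both sums can be made large. If $M=N$, they can take turns in being small. We prove that equivalence on square images requires the two sequences of denominators to stay apart, and that this is sufficient for suitable frequencies. The main analytic step is a lower bound for two Weyl sums *at a common length*, uniform in all parameters (Lemma 3(b)).

The qualitative condition on the denominators is the one found by Cheung [3] for divergent trajectories on a product of two modular surfaces. He proved that the irrational pairs satisfying it have dimension 3/2, and An, Guan, Marnat and Shi [1] extended this to other products. Related uniform exponents of two numbers are studied by Moshchevitin [15]. Theorem 3 extends Cheung's value to separation at a polynomial rate, for which we know of no earlier dimension formula. Its proof uses a Jarník-type construction, as in [3], and counts scales in the spirit of [4].

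Section 2 contains the assumptions and the estimates for Weyl sums. Section 3 expresses the difference of the estimators through these sums. Conditions for equivalence are given in Section 4, dimensions in Section 5 and an example in Section 6. Section 7 concludes, and the proofs are in the appendices.

## 2 Model Assumptions, Notations and Preliminary Results

**Assumption 1.** $X(m,n)=\sum_{j,k\in\mathbb Z}\kappa(j,k)Z(m-j,n-k)$, where the real coefficients $\kappa(j,k)$ are absolutely summable and the $Z(m,n)$ are i.i.d. with mean zero and finite variance.

**Assumption 2.** $C^0=A^0-iB^0$ is non-zero, and $\vartheta^0$ belongs to $\Theta_0=(0,\pi)^4\setminus\pi\mathbb Q^4$.

We write $e(t)=e^{2\pi it}$, $\|t\|$ for the distance to $\mathbb Z$, and $\dim$ for Hausdorff dimension. The notation $f\ll g$ means $f=O(g)$, and $f\asymp g$ means $f\ll g\ll f$. Put
$$a=\alpha^0/\pi,\qquad x=2\beta^0/\pi,\qquad b=\gamma^0/\pi,\qquad y=2\delta^0/\pi,$$
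$$S(n)=\sum_{m=1}^ne\big(am+\tfrac12xm^2\big),\qquad S_1(n)=\sum_{m=1}^n\Big(\frac{2m}n-1\Big)e\big(am+\tfrac12xm^2\big),$$
and $S^*(n)=\max_{m\le n}|S(m)|$. Define $T,T_1,T^*$ in the same way from $(b,y)$. Real arguments are rounded down.

Let $\mathcal Q(x)$ be the set of denominators of the convergents of $x$. For $q\in\mathcal Q(x)$, let $p/q$ be the last convergent with that denominator. Let $q^+$ be the next element of $\mathcal Q(x)$, with $q^+=\infty$ if $x=p/q$. Then
$$\frac1{2q^+}\le|qx-p|\le\frac1{q^+},\qquad \|dx\|\ge\frac1{2q}\quad\text{for integers }0<d<q.\tag{2}$$

**Lemma 1.**

(a) For each $\varepsilon>0$ there is $K$ such that $|\sum_{m\le n}e(a_1m+a_2m^2)|\ge\varepsilon n$ implies $\|ka_j\|\le Kn^{-j}$, $j=1,2$, for some integer $1\le k\le K$. In particular, $S^*(n)=o(n)$ unless $a$ and $x$ are both rational.

(b) For $q\in\mathcal Q(x)$, $S^*(n)\ll n/\sqrt q+\sqrt q$, with an absolute constant.

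(c) If the points $\omega_s$ are $\varepsilon$-separated modulo 1 and $n$ runs over $L$ consecutive integers, then $\sum_n|\sum_sc_se(n\omega_s)|^2$ differs from $L\sum_s|c_s|^2$ by at most $\varepsilon^{-1}\sum_s|c_s|^2$.

(d) Let $f$ be real, with $f'$ continuous and monotone on an interval. If $\|f'\|\ge\xi>0$ there, the sum of $e(f(j))$ over its integers is $O(1/\xi)$. If $|f'|\le1/2$, this sum is $\int e(f)+O(1)$.

*Proof.* For (a), which is Weyl's inequality, see [8, Proposition 4.3]. For (b), see [11] and [6]. Part (c) follows from the cosecant inequality of [14]. For (d), see [7, Theorem 2.1] and [16, Lemma 4.8]. ∎

**Lemma 2.** For $q\in\mathcal Q(x)$ put $\xi_q=\|qa+pq/2\|$.

(a) If $\xi_q>0$ and $n\le\xi_qq^+/2$, then $S^*(n)\ll\sqrt q/\xi_q$.

(b) For every $x$ there is an irrational $a\in(0,1)$ such that $S^*(n)\ll\sqrt q$ for all $n$, where $q$ is the largest element of $\mathcal Q(x)$ not exceeding $8n$.

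(c) For every $x$, almost every $a$, every $\varepsilon\in(0,1)$ and every $n$, some $q\in\mathcal Q(x)$ satisfies $q^{1-\varepsilon}\ll n$ and $S^*(n)\ll q^{1/2+\varepsilon}$. These constants depend on $a,x,\varepsilon$.

**Lemma 3.** There is an absolute constant $K$ with the following properties. Let $q\in\mathcal Q(x)$, $r\in\mathcal Q(y)$ and $Q=\max\{q,r\}$.

(a) Any $5q$ consecutive positive integers include at least $q/K$ values of $n$ with $|S(n)|\ge\sqrt q/4$.

(b) Let $(S',T')$ be either $(S,T)$ or $(S_1,T_1)$. If $Q\ge K$, some integer $N\in[Q/K,KQ]$ satisfies
$$|S'(N)T(N)|+|S(N)T'(N)|\ge\sqrt{qr}/K.$$

*Proofs.* See Appendix A. ∎

## 3 Difference between the ALSEs and the LSEs

Let $\theta=(A,B,\vartheta)$, $C=A-iB$ and $z=Ce^{i\phi_\vartheta}$. Write $\langle\cdot\rangle$ for the average over the image, and set
$$J_0=\tfrac12|C|^2-2\langle Y\operatorname{Re}z\rangle,\qquad R=\tfrac12\operatorname{Re}\langle z^2\rangle,\qquad J_1=J_0+R.$$

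The ALSE $\tilde\theta$ minimises $J_0$ over $C\in\mathbb C$ and $\vartheta\in[0,\pi]^4$. Equivalently, $\tilde\vartheta$ maximises $I$ and $\tilde C=2\langle Ye^{-i\phi_{\tilde\vartheta}}\rangle$, as in [9]. The LSE $\hat\theta$ minimises $J_1=\langle(Y-\operatorname{Re}z)^2\rangle-\langle Y^2\rangle$. For the LSE we restrict $C$ to a fixed closed disc about the origin that has $C^0$ in its interior.

The signal is unchanged by $(C,\vartheta)\mapsto(\bar C,-\vartheta)$. It is also unchanged when $\vartheta$ is translated by an element of
$$\Gamma=\{\omega:e^{i\phi_\omega}\equiv1\text{ on }\mathbb Z^2\}.$$
Since $(\pi,\pi,\pi,\pi)\in\Gamma$, aliasing occurs even within $(0,\pi)^4$. We therefore represent each estimator by the alias whose non-linear part is nearest to $\vartheta^0$.

With the normalisation of [9], put
$$\mathbf D^{-1}=\sqrt{MN}\operatorname{diag}(1,1,M,M^2,N,N^2),\qquad \Delta_{M,N}=|(\tilde\theta-\hat\theta)\mathbf D^{-1}|.$$
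Let $\Delta'_{M,N}$ be the norm of the last four coordinates of this vector. The estimators are *equivalent* if $\Delta_{M,N}\to0$ in probability.

**Lemma 4.** Let Assumptions 1 and 2 hold, and put $\Lambda=S^*(M)T^*(N)/(MN)$. As $\min\{M,N\}\to\infty$, we have $\Lambda\to0$, and the following hold with some $c=c(C^0)>0$.

(a) $\Delta_{M,N}=O_P(\sqrt{MN}\,\Lambda)$.

(b) $\Delta_{M,N}\ge c\,|S(M)T(N)|/\sqrt{MN}-O_P(\Lambda)$.

(c) For $M=N$, with all sums evaluated at $N$,
$$\Delta'_{N,N}\ge\frac cN\Big(|\operatorname{Im}\{(C^0)^2S_1T\}|+|\operatorname{Im}\{(C^0)^2ST_1\}|\Big)-O_P(\Lambda+N\Lambda^2).$$

(d) If $(\tilde\theta-\theta^0)\mathbf D^{-1}$ and $(\hat\theta-\theta^0)\mathbf D^{-1}$ converge to the same law along a sequence of sizes, then $\Delta_{M,N}\to0$ in probability along that sequence.

*Proof.* See Appendix B. ∎

By (d), the conclusion of [9, Theorem 2] implies equivalence in our sense. The leading terms in (b) and (c) do not involve the noise. This agrees with Table 1 of [9], where the bias of $\tilde\gamma$ is 0.0194, 0.0196 and 0.0184 at noise levels 0.1, 0.5 and 1.

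## 4 Conditions for Asymptotic Equivalence

From now on the amplitudes and the law of the noise are fixed, unless stated otherwise. We first consider the limit used in [9].

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\min\{M,N\}\to\infty$. If the estimators are equivalent, then $x$ or $y$ is rational. Conversely, if $x$ or $y$ is rational, they are equivalent for some choice of frequencies. The set of $\vartheta^0\in\Theta_0$ at which they are equivalent has dimension 3.

*Proof.* See Appendix C. ∎

For square images, define
$$E_0=\{\vartheta^0\in\Theta_0:\Delta_{N,N}=o_P(1)\},\qquad E_\tau=\{\vartheta^0\in\Theta_0:\Delta_{N,N}=O_P(N^{-\tau})\}\quad(\tau>0).$$
Call $(x,y)$ *$\tau$-separated* if, for $q\in\mathcal Q(x)$ and $r\in\mathcal Q(y)$, as $Q=\max\{q,r\}\to\infty$,
$$\min\{q,r\}=\begin{cases}o(Q),&\tau=0,\\ O(Q^{1-2\tau}),&\tau>0.\end{cases}$$
This holds vacuously if $x$ and $y$ are both rational. For $\tau=1/2$ it says that at least one of them is rational, and for $\tau>1/2$ that both are.

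**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0\le\tau\le1$.

(a) If $\vartheta^0\in E_\tau$, then $(x,y)$ is $\tau$-separated.

(b) If $(x,y)$ is $\tau$-separated, there are frequencies for which $\vartheta^0\in E_\tau$.

(c) If $(x,y)$ is $\tau$-separated and $0\le\tau'<\tau$, then $\vartheta^0\in E_{\tau'}$ for almost every pair of frequencies.

The frequencies in (b) and (c) can be chosen independently of the amplitudes and the noise.

*Proof.* See Appendix C. ∎

## 5 Dimension of the Set of Equivalence

### 5.1 The full parameter vector

For $0\le\tau\le1/4$, put
$$\chi(\tau)=\frac{1-2\tau}{2(1-\sqrt\tau)^2}=1-\frac12\Big(\frac{1-2\sqrt\tau}{1-\sqrt\tau}\Big)^2.$$

**Theorem 3.** For $0\le\tau<1/4$, the $\tau$-separated pairs of irrational numbers in $(0,2)^2$ form a set of dimension $2-\chi(\tau)$.

*Proof.* See Appendix D. The case $\tau=0$ is due to Cheung [3]. ∎

This leads to our main result.

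**Theorem 4.** Under Assumption 1, and for any $C^0\ne0$,
$$\dim E_\tau=\begin{cases}3+\dfrac12\Big(\dfrac{1-2\sqrt\tau}{1-\sqrt\tau}\Big)^2,&0\le\tau\le1/4,\\[2mm] 3,&1/4\le\tau\le1/2,\\[1mm] 2,&1/2<\tau\le1.\end{cases}$$
In particular, $\dim E_0=7/2$.

*Proof.* See Appendix D. ∎

### 5.2 The non-linear parameters alone

Refitting the amplitudes does not remove the obstruction, since it is already present in the maximiser of $I$.

**Theorem 5.** Let Assumption 1 hold. Consider the property $\Delta'_{N,N}=O_P(N^{-\tau})$, read as $o_P(1)$ when $\tau=0$.

(a) Suppose that $0\le\tau<1/3$, $\vartheta^0\in\Theta_0$, and $(x,y)$ is not $\tau$-separated. Then the non-zero $(A^0,B^0)$ for which the property holds lie on two lines through the origin.

(b) For $0\le\tau\le1/2$, the set of $\vartheta^0\in\Theta_0$ at which it holds for all non-zero $(A^0,B^0)$ has the dimension given in Theorem 4.

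*Proof.* See Appendix D. ∎

## 6 An Example

Take
$$\alpha^0=\gamma^0=\frac\pi3,\qquad\beta^0=\frac\pi2\sum_{k\ge1}2^{-(2k)!},\qquad\delta^0=\frac\pi2\sum_{k\ge1}2^{-(2k+1)!}.$$
For $j\ge2$, the number $d_j=2^{j!}$ belongs to $\mathcal Q(x)$ if $j$ is even and to $\mathcal Q(y)$ if $j$ is odd. By (2), its successor is at least $d_{j+2}/(4d_j)$. Also $\xi_{d_j}=1/3$. Lemma 2(a) therefore bounds the corresponding sum by $O(\sqrt{d_j})$ up to length $N_j=d_{j+2}/(24d_j)$.

For $N_{j-1}<N\le N_j$ it follows that
$$S^*(N)T^*(N)\ll\sqrt{d_jd_{j+1}}\le N^{1/2+o(1)}.$$
Hence $\Delta_{N,N}=O_P(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$. By Theorem 2(a), no pair of irrational $x,y$ achieves $O_P(N^{-1/2})$. By Theorem 1, equivalence fails for this same signal along some sequence of rectangles.

## 7 Conclusion

The equivalence stated in [9] holds only on a Lebesgue null set. In the four-dimensional space of non-linear parameters, this set has dimension 3 for unrestricted rectangles and 7/2 for squares. The extra half dimension comes from irrational rates whose continued fraction denominators stay apart. It shrinks to zero as the required rate of equivalence increases to $N^{-1/4}$. We have not determined the corresponding dimensions for sequential estimators of several components.

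## Appendix A

Fix $q\in\mathcal Q(x)$ and put $\eta=q(qx-p)$, so that $|\eta|\le q/q^+$. Writing $m=jq+s$ and using $j^2\equiv j\pmod2$, we get
$$S(Jq)=\sum_{j=0}^{J-1}e(f(j))G(j),\tag{3}$$
where
$$f(t)=\Big(qa+\frac{pq}2\Big)t+\frac{\eta t^2}2,\qquad G(t)=\sum_{s=1}^qe\Big(\big(a+\tfrac{\eta t}q\big)s+\tfrac12xs^2\Big).$$
Lemma 1(b) is uniform in the linear coefficient. So any sum of at most $q$ consecutive terms of $S$ is $O(\sqrt q)$. With partial summation, it also gives
$$G(t)\ll\sqrt q,\qquad G'(t)\ll|\eta|\sqrt q.\tag{4}$$

*Proof of Lemma 2.* (a) On $[0,n/q]$ we have $|\eta t|\le\xi_q/2$. Thus $\|f'\|\ge\xi_q/2$ there, and $G$ has variation $O(\sqrt q)$. Apply Lemma 1(d) and partial summation to (3).

(b) Consider those $q\in\mathcal Q(x)$ with $q^+\ge5q$. Successive ones have ratio at least 5. The set $\{a:\xi_q\ge1/4\}$ consists of closed intervals of length $1/(2q)$, repeated with period $1/q$. Each contains two intervals belonging to the next such $q$. The intersection of these sets is therefore uncountable and 1-periodic. Choose an irrational $a\in(0,1)$ in it.

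For $q$ as in the statement, $n<q^+/8$. If $q^+\ge5q$, use (a). Otherwise $n<q$, and Lemma 1(b) applies.

(c) The set of $a\in(0,1)$ with $\xi_q<q^{-\varepsilon}$ has measure at most $2q^{-\varepsilon}$, which is summable over $\mathcal Q(x)$. So for almost every $a$ we have $\xi_q\gg q^{-\varepsilon}$ for every $\varepsilon>0$. Take the least $q$ with $n\le\xi_qq^+/2$ and use (a). Either $q=1$, or its predecessor $q'$ satisfies $n>\xi_{q'}q/2\gg q^{1-\varepsilon}$. ∎

The next lemma is a uniform version of the familiar Cornu spiral description of quadratic sums; compare [2] and [6].

Suppose $\eta\ne0$, and put $\ell=q/|\eta|\in[q^+,2q^+]$. Call $qt$ a *jump point* if $f'(t)\in\mathbb Z$. The jump points form a progression with difference $\ell$. Let $\Phi(s)=\int_0^se(\pm u^2/2)\,du$, with the sign of $\eta$. This function is odd, and $|\Phi(\infty)|=1/2$. Rotating the contour through $\pm\pi/4$ gives, for $s\ge0$,
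$$|\Phi(\infty)-\Phi(s)|\le\int_0^\infty e^{-\pi v^2-\sqrt2\pi sv}\,dv\le\min\{1/2,1/s\}.\tag{5}$$

**Lemma 5.** For each jump point $n_0\ge\ell$ there is $\omega$ with $|\omega|=1$ such that
$$S(n_0+d)-S(n_0)=\sqrt\ell\,\big\{\omega\Phi(d/\sqrt{q\ell})+o(1)\big\},\qquad|d|\le\ell/2.$$
The error tends to zero as $\eta\to0$, uniformly in all other parameters.

*Proof.* Let $n_0=qt_0$. For integers $j$, $f(j)$ equals a constant plus $\eta(j-t_0)^2/2$ modulo 1. The derivative of this quadratic is at most $1/2$ in absolute value on the relevant range. By (3), (4), Lemma 1(d) and partial summation, the increment of $S$ is a fixed unimodular multiple of
$$\int_0^{d/q}e(\eta t^2/2)\,G(t_0+t)\,dt+O(\sqrt q).$$
By integration by parts and (5), replacing $G(t_0+t)$ by $G(t_0)$ costs
$$\ll|\eta|\sqrt q\int_0^{1/|\eta|}\min\{|\eta|^{-1/2},|\eta t|^{-1}\}\,dt\ll\sqrt q\log(1/|\eta|)=o(\sqrt\ell).$$
The main term is $G(t_0)|\eta|^{-1/2}\Phi(d/\sqrt{q\ell})$.

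It remains to show that $|G(t_0)|=(1+o(1))\sqrt q$. Replacing $x$ by $p/q$ in $G(t_0)$ costs $O(|\eta|\sqrt q)$, by partial summation. The new summand $w(s)$ has period $q$, because $f'(t_0)\in\mathbb Z$. Hence
$$\Big|\sum_{s\bmod q}w(s)\Big|^2=\sum_{h\bmod q}w(h)\sum_{s\bmod q}e(psh/q)=q.\qquad∎$$

*Proof of Lemma 3.* All constants here are absolute. We have
$$|S(n+h)-S(n)|=\Big|\sum_{s\le h}e(as+xs^2/2)\,e(nxs)\Big|.$$
So (2) and Lemma 1(c) give, for $1\le h\le q$ and any $L$ consecutive values of $n$,
$$(L-2q)h\le\sum_n|S(n+h)-S(n)|^2\le(L+2q)h.\tag{6}$$

(a) Take $h=q$ and the first $L=4q$ integers of the block. The sum in (6) is at least $2q^2$, and terms below $q/4$ contribute at most $q^2$. Every term is $O(q)$, so $\gg q$ of the increments have modulus at least $\sqrt q/2$. Each of these has an endpoint at which $|S|\ge\sqrt q/4$, and each point is an endpoint at most twice.

(b) Since $S_1(n)-S(n)=-\frac2n\sum_{m<n}S(m)$, the function $g=S'-S$ satisfies
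$$|g(n+1)-g(n)|\le4S^*(n)/n\ll q^{-1/2}\qquad(n\ge q).\tag{7}$$
The same holds for $T'-T$, with $r$ in place of $q$.

*Step 1: denominators of different sizes.* We show that there is $c_0\in(0,1/5)$ such that
$$r\le c_0q\quad\Longrightarrow\quad|S'(N)T(N)|\gg\sqrt{qr}\ \text{ for some }N\in(q,7q].\tag{8}$$
By (6) and (7), the $\ell^2$ norm of $S'(n+h)-S'(n)$ on $(q,5q]$ is at least $\sqrt{2qh}-O(h)$. Take $h$ to be the integer part of a small fixed multiple of $q$. This is positive if $c_0$ is small, since $q\ge1/c_0$. We obtain
$$\sum_{q<n\le6q}|S'(n)|^2\gg q^2.$$

Cover $(q,6q]$ by consecutive blocks of length $W=5r$ within $(q,7q]$. On each block, let $\bar S$ be the mean of $S'$ over that block. Summing over all blocks and using (6) and (7),
$$\sum|S'-\bar S|^2\le\frac1W\sum_{h<W}\ \sum_{q<n\le7q}|S'(n+h)-S'(n)|^2\ll qr.$$
By (a), the set $F$ of points in the blocks at which $|T|\ge\sqrt r/4$ fills at least a fixed proportion of each block. Since $\bar S$ is constant on blocks,
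$$\|S'\|_{\ell^2(F)}\ge\|\bar S\|_{\ell^2(F)}-O(\sqrt{qr})\ge cq-O(\sqrt{qr})$$
with $c>0$. For small $c_0$, some $N\in F$ therefore has $|S'(N)|\gg\sqrt q$. This proves (8). The same statement holds with the coordinates exchanged.

*Step 2: reduction to Lemma 5.* If (b) is false, take a counterexample for each large integer $K$, and let $K\to\infty$. By (8), eventually $\min\{q,r\}>c_0Q$.

Let $q_-$ and $r_-$ be the largest elements of $\mathcal Q(x)$ and $\mathcal Q(y)$ not exceeding $c_0^2Q$. Applying (8) to $(q,r_-)$ and to $(q_-,r)$ shows that $q_-,r_-=o(Q)$. Their successors lie in $(c_0^2Q,Q]$. Thus Lemma 5 applies to $S$ with $q_-$ and to $T$ with $r_-$, and the spacings satisfy $\ell\asymp\ell'\asymp Q$. By symmetry, assume $\ell\ge\ell'$.

Choose $d=o(Q)$ with $d/\sqrt{Q\max\{q_-,r_-\}}\to\infty$. Let $n_0<n_1<n_2$ be the first three jump points of $S$ beyond $Q+\ell$. Put $L_i=S(n_i+\ell/2)/\sqrt\ell$ for $i=0,1$. Lemma 5, (5) and (7) give the following.

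- $|L_1-L_0|=1+o(1)$.
- On $[n_i,n_{i+1}]$ we have $|S/\sqrt\ell-L_i|\le1/2+o(1)$. The left side is $o(1)$ at distance at least $d$ from the endpoints.
- Let $n'\ge n_0$ be a jump point of $T$. Then $T'$ changes by $(1/2+o(1))\sqrt{\ell'}$ in modulus between $n'$ and either of $n'\pm d$. It changes by $(1+o(1))\sqrt{\ell'}$ between $n'-d_1$ and $n'+d_2$, for $d_1,d_2\in\{d,4d\}$.

*Step 3: the contradiction.* Suppose first that $|L_i|\ge2/3$ for $i=0$ or $1$. Then $|S|\ge\sqrt\ell/7$ throughout $[n_i,n_{i+1}]$. Since $\ell\ge\ell'$, this interval contains a jump point $n'$ of $T$, and also one of $n'\pm d$. At one of these two points, $|ST'|\gg Q$.

Otherwise $|L_0|$ and $|L_1|$ are both at least $1/3-o(1)$. Then $|S|\ge\sqrt\ell/4$ at all points of $[n_0,n_2]$ that are at distance at least $d$ from $n_0,n_1,n_2$. Take a jump point $n'$ of $T$ with $|n'-n_1|\le\ell/2$. We can choose $d_1,d_2\in\{d,4d\}$ so that $n'-d_1$ and $n'+d_2$ are both such points. Again $|ST'|\gg Q$ at one of them.

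In both cases the point found is $\asymp Q$. This contradicts the choice of the counterexamples. ∎

## Appendix B

*Proof of Lemma 4.* Assumption 2 and Lemma 1(a) give $\Lambda\to0$.

*Step 1: a uniform bound for the noise.* For one row $Z_1,\dots,Z_M$ of innovations, let $V=\sup_{\alpha,\beta}|\sum_mZ_me^{i(\alpha m+\beta m^2)}|$. Squaring twice gives
$$V^2\le\sum_mZ_m^2+2\sum_{h=1}^{M}\Big(2\sum_{k=0}^{M}\Big|\sum_mZ_mZ_{m+h}Z_{m+k}Z_{m+h+k}\Big|\Big)^{1/2},$$
where all subscripts lie in $[1,M]$. If $k\notin\{0,h\}$, the innermost sum has orthogonal terms, so its expected modulus is $O(\sqrt M)$. Otherwise its expected modulus is $O(M)$. Hence $\mathbb EV^2\ll M^{7/4}$, and
$$\mathbb E\sup_\vartheta|\langle Xe^{i\phi_\vartheta}\rangle|\ll M^{-1/8}.\tag{9}$$

*Step 2: localisation.* Put $\mathcal K(\omega)=\langle e^{i\phi_\omega}\rangle$. For $j=0,1$, apart from the noise term, $J_j$ equals
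$$\tfrac12|C|^2-\operatorname{Re}\{C\overline{C^0}\mathcal K(\vartheta-\vartheta^0)\}-\operatorname{Re}\{CC^0\mathcal K(\vartheta+\vartheta^0)\}+\tfrac j2\operatorname{Re}\{C^2\mathcal K(2\vartheta)\}.$$
Any sequence of sizes has a subsequence along which the supremum in (9) tends to zero almost surely. Fix such an outcome. The estimated amplitudes are then bounded. Take any further subsequence along which the minimiser tends to some $(C^*,\vartheta^*)$ and the three values of $\mathcal K$ tend to $k_1,k_2,k_3$.

By Lemma 1(a), $k_i\ne0$ forces the corresponding argument to tend to a point of $\pi\mathbb Q^4$. Since $\vartheta^0\notin\pi\mathbb Q^4$, at most one $k_i$ is non-zero. The minimum is at most $J_j(\theta^0)$, which tends to $-|C^0|^2/2$. So $k_1$ or $k_2$ is non-zero, and after passing to an alias we may assume that $k_1$ is. Then
$$|C^*|^2+|C^0|^2\le2\operatorname{Re}(C^*\overline{C^0}k_1),$$
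which forces $|k_1|=1$ and $C^*k_1=C^0$.

Lemma 1(a) also gives
$$\vartheta-\vartheta^0=\omega+(s_1/M,\ s_2/M^2,\ s_3/N,\ s_4/N^2),$$
with $\omega\in\pi\mathbb Q^4$ fixed and $s$ bounded. For any limit point of $s$, $k_1$ is the mean of the periodic function $e^{i\phi_\omega}$ multiplied by $\int_0^1\!\int_0^1e^{i(s_1u+s_2u^2+s_3v+s_4v^2)}\,du\,dv$. So $|k_1|=1$ implies $s\to0$, $\omega\in\Gamma$ and $k_1=1$. Thus both estimators satisfy
$$(\theta-\theta^0)\mathbf D^{-1}/\sqrt{MN}\to0\quad\text{in probability.}$$

*Step 3: expansion.* With $u=m/M$ and $v=n/N$, let
$$(\psi_0,\dots,\psi_5)=\big(1,\ i,\ i(2u-1),\ i(6u^2-6u+1),\ i(2v-1),\ i(6v^2-6v+1)\big).$$
Use local coordinates $h\in\mathbb R^6$ defined by $z_h=z_0\exp(\sum_j h_j\psi_j)$, where $z_0=C^0e^{i\phi_{\vartheta^0}}$. The map from $h$ to $(\theta-\theta^0)\mathbf D^{-1}/\sqrt{MN}$ is a local diffeomorphism that does not depend on $M,N$. Its last four coordinates are an invertible linear function of $h_2,\dots,h_5$. Up to an additive constant,
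$$J_0(h)=\tfrac12\langle|z_h-z_0|^2\rangle-\operatorname{Re}\langle z_hz_0\rangle-2\operatorname{Re}\langle Xz_h\rangle.$$

We estimate the three terms on $|h|\le1$, writing $\nu=(MN)^{-1/2}$.

- The first has zero gradient at 0. Its Hessian is $H_0+O(|h|+1/M+1/N)$, where $H_0=|C^0|^2\operatorname{diag}(1,1,\frac13,\frac15,\frac13,\frac15)$.
- The first and second derivatives of $\operatorname{Re}\langle z_hz_0\rangle$ and of $R$ are $O(\Lambda)$, by partial summation in each variable. The gradients of these two functions agree at 0.
- The first and second derivatives of the third term are uniformly $O_P(\nu)$. To see this, expand in powers of $h$ and use $\mathbb E|\langle Xw\rangle|^2\ll\nu^2\max|w|^2$ for deterministic $w$.

By Step 2, with probability tending to one, both estimators are critical points near 0. It follows that $\hat h=O_P(\nu)$ and $\tilde h=O_P(\nu+\Lambda)$. Since $\nabla J_0(\tilde h)=0$ and $\nabla J_0(\hat h)=-\nabla R(\hat h)$,
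$$H(\tilde h-\hat h)=\nabla R(\hat h)=\nabla R(0)+O_P(\nu\Lambda).\tag{10}$$
Here $H=H_0+O_P(\Lambda+1/M+1/N)$ is the mean Hessian of $J_0$ on the segment joining the estimators.

Now $\partial_jR(0)=\operatorname{Re}\langle z_0^2\psi_j\rangle=O(\Lambda)$, which gives (a). The coordinates $j=0,1$ together have norm $|C^0|^2|S(M)T(N)|/(MN)$, which gives (b). The coordinates $j=2,4$ are $-\operatorname{Im}\{(C^0)^2S_1T\}/(MN)$ and $-\operatorname{Im}\{(C^0)^2ST_1\}/(MN)$. Since $H_0$ is diagonal, this gives (c).

In (d), $\sqrt{MN}(\tilde h-\hat h)$ is tight. By (10), the deterministic vector $\sqrt{MN}\,\nabla R(0)$ is bounded. A non-zero limit point would make the common limit law invariant under a non-zero translation, which is impossible. So this vector tends to zero, and (10) gives (d). ∎

## Appendix C

*Proof of Theorem 1.* Suppose that $x$ and $y$ are irrational, and let $q\in\mathcal Q(x)$ and $r\in\mathcal Q(y)$ tend to infinity. Lemma 3(a) provides $M\in(q,6q]$ and $N\in(r,6r]$ with $|S(M)T(N)|\ge\sqrt{MN}/96$. By Lemma 4(b), equivalence fails.

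If $y$, say, is rational, choose $a$ and $b$ by Lemma 2(b). Then $S^*(M)\ll\sqrt M$ and $T^*(N)\ll1$, so $\Delta_{M,N}=O_P(N^{-1/2})$.

The set of equivalence lies in countably many hyperplanes, so its dimension is at most 3. For the reverse inequality, take
$$y=1,\qquad b\text{ irrational},\qquad x\text{ badly approximable},\qquad a\text{ arbitrary}.\tag{11}$$
Then $T$ is a bounded geometric sum. Lemma 1(b) with $q\asymp M$ gives $S^*(M)\ll\sqrt M$. So again $\Delta_{M,N}=O_P(N^{-1/2})$. The badly approximable numbers have dimension 1 by [12], and hence the set (11) has dimension 3. ∎

*Proof of Theorem 2.* (a) Suppose that $(x,y)$ is not $\tau$-separated. After exchanging the coordinates if necessary, there are pairs of denominators $r\le q$, with $q\to\infty$, such that
$$r/q\gg1\quad\text{if }\tau=0,\qquad\qquad q^{\tau}\sqrt{r/q}\to\infty\quad\text{if }\tau>0.\tag{12}$$

Assume first that $T^*(n)=o(n)$. Lemma 3(b) gives $N\asymp q$ with $|S(N)T(N)|\gg\sqrt{qr}$. Lemma 1(b) gives $S^*(N)\ll\sqrt q$, so $\Lambda=o(q^{-1/2})$. By Lemma 4(b), $\Delta_{N,N}\gg\sqrt{r/q}$ with probability tending to one. By (12), $\vartheta^0\notin E_\tau$.

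Otherwise $b$ and $y$ are rational, by Lemma 1(a). The summand of $T$ is then periodic, and $T(n)=\omega n+O(1)$ with $\omega\ne0$. Choose $N\in(q,6q]$ with $|S(N)|\ge\sqrt q/4$. Lemma 4(b) shows that $\Delta_{N,N}\to\infty$ in probability along these sizes.

(b) Choose $a$ and $b$ by Lemma 2(b). Then $S^*(N)T^*(N)\ll\sqrt{qr}$ for denominators $q,r\le8N$. This is $o(N)$ if $\tau=0$ and $O(N^{1-\tau})$ if $\tau>0$. Apply Lemma 4(a).

(c) Lemma 2(c) gives denominators whose maximum $Q$ satisfies $Q^{1-\varepsilon}\ll N$. By separation,
$$S^*(N)T^*(N)\ll Q^{1-\tau+2\varepsilon}\ll N^{(1-\tau+2\varepsilon)/(1-\varepsilon)}.$$
Take $\varepsilon$ small and apply Lemma 4(a). ∎

## Appendix D

*Proof of Theorem 3: upper bound.* Fix $\sigma\in(0,\tau)$, or $\sigma=0$ if $\tau=0$. Put $\lambda=1/(1-2\sigma)$, and fix a large $K$. Let $(x,y)$ be a $\tau$-separated pair of irrationals. Given a point of $\log\mathcal Q(x)$ and a point of $\log\mathcal Q(y)$, once the larger is sufficiently large, it is at least $\lambda$ times the smaller and exceeds it by at least $2K$.

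*Step 1: a chain of gaps.* Start with a large $v_0\in\log\mathcal Q(x)$. Given $v_{j-1}$ in one of the two sets, let $u_j<v_j$ be the consecutive points of the other set that surround it. Then
$$u_j<v_{j-1}\le u_{j+1}<v_j,\qquad v_{j-1}\ge\lambda u_j,\qquad v_j-u_j\ge2K.$$
Put $t_j=(u_j+v_j)/2$ and $\Sigma_j=u_1+\sum_{i=1}^j(v_i-u_i)$. Consecutive gaps overlap, while gaps of the same parity are disjoint. So $v_j\le\Sigma_j\le2v_j$. We claim that
$$\limsup_j\frac{\Sigma_j}{2t_j}\ge\chi(\sigma).\tag{13}$$

For $\sigma=0$ this follows from $\Sigma_j\ge v_j$. For $\sigma>0$, put $\zeta_j=\Sigma_j/v_j$ and $\varrho_j=u_j/v_j\le1/\lambda$. Since $\Sigma_{j-1}\ge\lambda\zeta_{j-1}u_j$,
$$\zeta_j\ge\lambda\zeta_{j-1}\varrho_j+1-\varrho_j.$$
Pass to a subsequence along which $\zeta_j\to\zeta=\liminf\zeta_j$ and $\varrho_j\to\varrho$. Then $\zeta(1-\lambda\varrho)\ge1-\varrho>0$. Writing $\varrho=1-2s$, the left side of (13) is at least
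$$\frac{\zeta}{1+\varrho}\ge\frac{1-\varrho}{(1+\varrho)(1-\lambda\varrho)}=\frac{1-2\sigma}{2(1+\sigma-s-\sigma/s)}\ge\chi(\sigma),$$
because $s+\sigma/s\ge2\sqrt\sigma$.

*Step 2: covering.* For an integer $t$, a *pattern* is a family of disjoint intervals $[s_i,s_i']\subset[0,t]$ with integer endpoints and lengths at least $K-2$. A number $x\in[0,2]$ *follows* the pattern if, for each $i$, it lies within $e^{-2s_i'}$ of a fraction with denominator at most $e^{s_i}$.

Such fractions are $e^{-2s_i}$-separated. So in refining a cover from scale $e^{-2s_i}$ to scale $e^{-2s_i'}$, each interval needs only $O(1)$ subintervals. Hence the numbers following a pattern with $k$ intervals of total length $L$ are covered by $e^{2(t-L)+O(k+1)}$ intervals of length $e^{-2t}$. Here $k\le t/(K-2)$. The number of patterns is at most
$$\sum_{i\le2t/(K-2)}\binom{t+1}i\ll e^{\varepsilon_Kt},\qquad\text{where }\varepsilon_K\to0\text{ as }K\to\infty.$$

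Take $t=\lfloor t_j\rfloor$. The intervals $[\lceil u_i\rceil,\lfloor t_i\rfloor]$, $i\le j$, split by parity into two patterns. By (2), $x$ follows one and $y$ follows the other. Their combined length is at least $(1-2/K)(\Sigma_j-u_1)/2$. By (13), this exceeds $(1-3/K)\chi(\sigma)t$ for infinitely many $j$.

Thus, for infinitely many $t$, the pair $(x,y)$ lies in a family of
$$O\big(\exp\{(4-2\chi(\sigma)+\varepsilon_K')t\}\big)$$
squares of side $e^{-2t}$. These families do not depend on the pair, and $\varepsilon'_K\to0$ as $K\to\infty$. Summing over $t$ bounds the dimension by $2-\chi(\sigma)+\varepsilon_K'/2$. Let $K\to\infty$ and $\sigma\to\tau$. ∎

*Proof of Theorem 3: lower bound.* By continuity of $\chi$, it suffices to treat $0<\tau<1/4$. For a large $u_0$, put
$$w=\frac1{1-2\sqrt\tau},\quad\rho=(1-2\tau)w,\quad u_j=\rho^ju_0,\quad v_j=wu_j,\quad t_j=\frac{u_j+v_j}2.$$
Since $0<\sqrt\tau<1/2$, we have $1<(1+w)/2<\rho<w<\rho^2$. Hence $u_j<t_j<u_{j+1}<v_j<u_{j+2}$.

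*Step 1: construction.* An interval of *level $j$* has the form $[p/q,\ p/q+\frac14e^{-2t_j}]$, with $p/q$ reduced and $\frac12e^{u_j}\le q\le e^{u_j}$. We show that it contains
$$\gg e^{2(u_{j+2}-t_j)}/u_{j+2}\tag{14}$$
intervals of level $j+2$.

Choose integers with $p^*q-pq^*=1$. Take a prime $d\le\frac1{32}e^{u_{j+2}-v_j}$ and an integer $k$ not divisible by $d$, such that
$$q'=kq+dq^*\in\big[\tfrac12e^{u_{j+2}},e^{u_{j+2}}\big].$$
Put $p'=kp+dp^*$. The fractions $p'/q'$ are reduced and distinct, and
$$0<\frac{p'}{q'}-\frac pq=\frac d{qq'}\le\frac18e^{-2t_j}.$$
So their intervals lie in the given one. There are $\gg e^{u_{j+2}-v_j}/u_{j+2}$ choices of $d$, and $\gg e^{u_{j+2}-u_j}$ choices of $k$ for each. This proves (14).

Start from one interval of level 0 and one of level 1, both in $(0,1)$. Iterating gives Cantor sets $F_0$ and $F_1$, built from the even and the odd levels. Dividing mass equally among subintervals gives non-atomic probability measures $\mu_0$ and $\mu_1$ on them.

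*Step 2: separation.* If an irrational number lies in an interval of level $j$, then $p/q$ is one of its convergents, by Legendre's criterion. By (2), $q^+\ge e^{v_j}$. So for irrational $x\in F_0$ and $y\in F_1$, the large logarithms of denominators lie in the intervals $[v_j,u_{j+2}]$, with $j$ even for $x$ and odd for $y$. Since $u_{j+2}=(1-2\tau)v_{j+1}$, the pair is $\tau$-separated.

*Step 3: mass distribution.* For $l=0,1$, let $U_l(t)$ be the length of the part of $[0,t]$ covered by the intervals $[u_j,t_j]$ with $j\equiv l\pmod 2$. By (14), an interval of level $j\equiv l$ has $\mu_l$-mass at most
$$\exp\{-2u_j+2U_l(u_j)+o(u_j)\}.$$
For $t_{j-2}\le t\le t_j$, an interval of length $e^{-2t}$ meets $O(1+e^{2u_j-2t})$ intervals of level $j$, because their left endpoints are $e^{-2u_j}$-separated. Its mass is therefore at most
$$\exp\{-2\min(t,u_j)+2U_l(u_j)+o(t)\}=\exp\{-2t+2U_l(t)+o(t)\}.$$

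The intervals $[u_j,t_j]$ are disjoint, so $(U_0(t)+U_1(t))/t$ has its local maxima at the points $t_j$. There it is at most
$$\frac{w-1}{w+1}\cdot\frac\rho{\rho-1}=\chi(\tau).$$
Consequently,
$$(\mu_0\times\mu_1)(\text{any square of side }\varepsilon)\le\varepsilon^{2-\chi(\tau)-o(1)}\qquad(\varepsilon\to0).\tag{15}$$
The mass distribution principle [5, Chapter 4] completes the proof. ∎

*Proof of Theorem 4.* Let $\tau<1/4$. The part of $E_\tau$ where $x$ or $y$ is rational has dimension at most 3. By Theorems 2(a) and 3, the rest lies in the product of a square and a set of dimension $2-\chi(\tau)$. So $\dim E_\tau\le4-\chi(\tau)$.

For the lower bound, take $\tau_1\in(\tau,1/4)$, and multiply the measure in (15) for $\tau_1$ by Lebesgue measure in $(a,b)$. The condition on the frequencies used in Lemma 2(c) is Borel. By Theorem 2(c) and Fubini's theorem, $E_\tau$ contains a set of full product measure. Hence $\dim E_\tau\ge4-\chi(\tau_1)$. Let $\tau_1\downarrow\tau$.

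The sets $E_\tau$ decrease in $\tau$, and $\chi(1/4)=1$. So $\dim E_\tau\le3$ for $\tau\ge1/4$. The set (11) lies in $E_{1/2}$, which gives equality up to $\tau=1/2$.

For $\tau>1/2$, Theorem 2(a) forces $x$ and $y$ to be rational, so $\dim E_\tau\le2$. If $x=y=1$ and $a,b$ are irrational, then $S$ and $T$ are bounded, and $\vartheta^0\in E_1$ by Lemma 4(a). These points form a set of dimension 2. ∎

*Proof of Theorem 5.* (a) Take pairs as in (12). Lemma 3(b) gives $N\asymp q$ with $|S_1T|+|ST_1|\gg\sqrt{qr}$. Lemma 1(b) gives $\Lambda\ll(qr)^{-1/2}$. Since $r\gg q^{1-2\tau}$ and $\tau<1/3$,
$$\Lambda+N\Lambda^2\ll1/r=o\big(\sqrt{r/q}\big).$$
Suppose that the property holds for two amplitudes $C_1,C_2$ with $(C_1/C_2)^2\notin\mathbb R$. Then $|z|\ll|\operatorname{Im}(C_1^2z)|+|\operatorname{Im}(C_2^2z)|$ for all complex $z$. For one of the two amplitudes, Lemma 4(c) therefore gives $\Delta'_{N,N}\gg\sqrt{r/q}$ with probability tending to one along a subsequence. This contradicts the property, by (12). So the ratio of any two amplitudes having the property is real or purely imaginary.

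(b) The lower bounds in Theorem 4 use sets that do not depend on the amplitudes, and $\Delta'\le\Delta$. The upper bounds for $\tau\le1/2$ use Theorem 2(a) only with $\tau<1/4$, where part (a) replaces it. ∎
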